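# On the families of disjunctions and lattice-free sets all of whose closures are polyhedral

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a family of sets in $\mathbb R^n$ *hereditarily polyhedral* if every rational polyhedron has a polyhedral closure with respect to every subfamily. Dash, Günlük and Morán proved that the unions of $t$ sets of bounded max-facet-width form such a family. We give necessary and sufficient conditions for this property in several settings.

For $n\ge3$, the integral substitutions into a fixed finite rational disjunction form a hereditarily polyhedral family if and only if the excluded set is a multi-branch set of bounded max-facet-width. For unimodularly invariant families of open convex sets with linear recession cones and $n\ge 2$, the property is equivalent to a chain condition on rational rays. For unions of $t\ge2$ sets from an invariant, uniformly nondegenerate family of maximal lattice-free sets, it is equivalent to bounded max-facet-width.

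Without nondegeneracy, bounded width is not necessary: we prove the multi-branch theorem under a strictly weaker hypothesis. In the plane we classify, for every $t$, all invariant families of maximal lattice-free sets whose $t$-fold unions are hereditarily polyhedral.

## 1 Introduction

A disjunctive cut for a polyhedron $P$ is obtained by removing a set without integer points from $P$ and convexifying what remains. Since infinitely many sets are usually available, the closure that they define need not be a polyhedron.

Cook, Kannan and Schrijver [8] proved that the split closure of a rational polyhedron is a polyhedron, and Andersen, Cornuéjols and Li [1] proved the same for an arbitrary family of split sets. Andersen, Louveaux and Weismantel [2] replaced split sets by polyhedra of bounded max-facet-width. Averkov [3] showed that such families even have finite dominating subfamilies. Dash, Günlük and Morán treated unions of two split sets in [11], and unions of any fixed number of sets of bounded max-facet-width in [12].

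The theorems in [1, 2, 3, 11, 12] on split and bounded-width sets allow one to choose the sets arbitrarily from a given class. The same is true of the lattice closures of [13], whose disjunctions have infinitely many terms. Polyhedrality is also known for certain complete families of unbounded width. Examples are the triangle closure of the two-row relaxation [7] and the generalized Chvátal–Gomory closures of [10].

Basu, Hildebrand and Köppe [7] asked which families of lattice-free sets give polyhedral closures, and the results above supply sufficient conditions. In this paper we study the question in the form addressed by [1, 2, 3, 12], where every subfamily must have a polyhedral closure. We obtain conditions that are necessary as well as sufficient.

### 1.1 Preliminaries

We work with the lattice $\mathbb Z^n$ and discuss continuous variables in Section 5. For a polyhedron $P$ and a family $\mathcal L$ of open subsets of $\mathbb R^n$, let
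$$\operatorname{Cl}(P,\mathcal L)=P\cap\bigcap_{L\in\mathcal L}\operatorname{conv}(P\setminus L).$$
If $F$ is a face of $P$, then $\operatorname{conv}(P\setminus L)\cap F=\operatorname{conv}(F\setminus L)$. We write $\mathcal L^t$ for the family of unions of $t$ members of $\mathcal L$, with repetitions allowed. A set is *lattice-free* if it contains no integer point.

Following [12], $L'$ *dominates* $L$ on $P$ if $\operatorname{conv}(P\setminus L')\subseteq\operatorname{conv}(P\setminus L)$. A quasi-ordered set is *fairly well-ordered* if each subset $X$ has a finite subset $Y$ such that every element of $X$ lies above an element of $Y$. By Higman [14], this holds if and only if every sequence has terms $x_i\preceq x_j$ with $i<j$. In that case every sequence has an infinite ascending subsequence.

We study two properties of a family $\mathcal L$.

- It is *finitely dominated* if domination on $P$ fairly well-orders $\mathcal L$ for every rational polyhedron $P$.
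- It is *hereditarily polyhedral* if $\operatorname{Cl}(P,\mathcal L')$ is a polyhedron for every rational polyhedron $P$ and every $\mathcal L'\subseteq\mathcal L$.

An affine map is *integral* if its coefficients, including the constant terms, are integers. It is *unimodular* if it also has an integral inverse. Two sets are *equivalent* if a unimodular map takes one to the other, and a family is *invariant* if it is closed under equivalence. Any hypothesis on individual sets that does not depend on the choice of lattice coordinates defines an invariant family.

A set is *copolyhedral* if its complement is a finite union of rational polyhedra. A *cylinder* is a nonempty open convex set, other than $\mathbb R^n$, whose recession cone is a linear space. A cylinder is *rational* if it is the interior of a rational polyhedron.

Let $\mathcal M_l$ be the family of rational cylinders of max-facet-width at most $l$. These are the nonempty intersections of finitely many strips $\{x:0<h(x)<l\}$, where each $h$ is a nonconstant integral affine function. The family $\mathcal M_l$ is invariant, and every rational cylinder belongs to some $\mathcal M_l$.

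A cylinder that misses a point $x$ meets each ray from $x$ in a bounded set. Hence, if $T$ is a finite union of cylinders, then
$$(P\setminus T)+\operatorname{rec}(P)\subseteq\operatorname{conv}(P\setminus T).\tag{1}$$
If these cylinders are interiors of polyhedra, then $P\setminus T$ is a finite union of polyhedra, and (1) gives
$$\operatorname{conv}(P\setminus T)=\operatorname{conv}(X)+\operatorname{rec}(P)\quad\text{for a finite set }X\subseteq P\setminus T.\tag{2}$$
This is essentially [12, Lemma 8]. If $P$ and the cylinders are rational, $X$ can be chosen rational.

### 1.2 Summary of results

In Section 2 we introduce *ladder-free* families. Theorem 1 shows that a family of copolyhedral sets is ladder-free exactly when subtracting its members and convexifying preserves fair well-ordering of rational polytopes, with continuous variables allowed. Unions of $t$ members of a ladder-free family of rational cylinders are finitely dominated. This contains the main theorem of [12], and it also covers families of maximal lattice-free sets of unbounded width.

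In Section 3 we fix a finite rational disjunction and substitute arbitrary integral affine functions of $n\ge3$ variables into it. Split, cross and crooked cross disjunctions all arise in this way. Theorem 2 shows that the resulting family is hereditarily polyhedral if and only if the excluded set belongs to some $\mathcal M_l^t$. Thus, among such families, those treated in [12] are the only ones with the property.

Section 4 concerns invariant families of convex sets in dimension $n\ge 2$.

- For cylinders, hereditary polyhedrality, finite domination and a chain condition on rational rays are equivalent (Theorem 3).
- Suppose the sets are maximal lattice-free, their lattice widths are bounded below, and each facet contains an integer point at a uniform relative depth. Then $\mathcal L$ is hereditarily polyhedral if and only if it has finitely many equivalence classes. For $t\ge2$, the family $\mathcal L^t$ is hereditarily polyhedral if and only if $\mathcal L\subseteq\mathcal M_l$ for some $l$ (Theorem 4).
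- In the plane no nondegeneracy assumption is needed. The criterion involves only the areas of the triangles and quadrilaterals, and their rationality when $t\ge2$ (Theorem 5).

### 1.3 Our proof technique

The proof in [12] uses Bang's plank theorem and a double induction. Ours starts from the observation that a failure of domination is witnessed by a rational point. An infinite sequence of failures then yields a simple incidence pattern between points and sets, and Ramsey's theorem passes this pattern from a union to one of its parts.

Our nonpolyhedral closures come from sequences of cuts that reach further and further along one edge while becoming arbitrarily shallow in a second direction. For convex sets, a unimodular shear provides the second property once the first is available. The geometry of numbers then tells us when a family of maximal lattice-free sets provides the first.

## 2 Ladder-free families

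**Definition 1.** A *ladder* for a family $\mathcal L$ is an infinite sequence of pairs $(x_i,L_i)\in\mathbb Q^n\times\mathcal L$ such that
$$x_i\notin L_i\qquad\text{and}\qquad x_i\in L_j\ \text{ for all } j>i.$$
A family without a ladder is *ladder-free*.

The same pattern underlies the notion of an equation in model theory [16], where the Ramsey argument below is standard. A subsequence of a ladder is a ladder, and the sets in a ladder are distinct. Hence finite families are ladder-free, and so are unions of finitely many ladder-free families.

**Lemma 2.** *If $\mathcal L$ is ladder-free, then so is $\mathcal L^t$ for every $t$.*

*Proof.* Let $(x_i,T_i)$ be a ladder with $T_i=L_{i1}\cup\dots\cup L_{it}$. Color each pair $i<j$ with an index $s$ such that $x_i\in L_{js}$. Ramsey's theorem gives an infinite set $I$ whose pairs all have one color $s$. Then $(x_i,L_{is})_{i\in I}$ is a ladder for $\mathcal L$. ∎

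**Lemma 3.** *Let $\mathcal K$ be a ladder-free family of subsets of one bounded set in $\mathbb R^m$. Then the sets $A^{-1}(K)$, where $K\in\mathcal K$ and $A:\mathbb R^n\to\mathbb R^m$ is an integral affine map, form a ladder-free family.*

*Proof.* Suppose $(x_i,A_i^{-1}(K_i))$ is a ladder. Choose $s$ such that $x_1,\dots,x_s$ span the affine hull $V$ of all the $x_i$.

For $j>s$, the points $A_j(x_1),\dots,A_j(x_s)$ lie in a fixed bounded set and have a fixed common denominator. They therefore take finitely many values. So there is an infinite set $J$ of indices for which the maps $A_j$ have the same restriction $A$ to $V$. Then $(A(x_j),K_j)_{j\in J}$ is a ladder for $\mathcal K$, a contradiction. ∎

In particular, $\mathcal M_l$ is ladder-free. Indeed, in a ladder for $\mathcal M_l$ we could replace each $L_i$ by one of its defining strips that misses $x_i$. This would contradict Lemma 3 with $\mathcal K$ consisting of the interval $(0,l)$.

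**Lemma 4.** *Let $T_1,T_2,\dots$ belong to a ladder-free family, and let each $X_i\subseteq\mathbb Q^n\setminus T_i$ be finite. Then $X_i\cap T_j=\emptyset$ for some $i<j$.*

*Proof.* Otherwise some point of $X_1$ lies in infinitely many $T_j$. Keep this point and $T_1$, and discard the later indices $j$ for which $T_j$ misses the point. Repeating this with each next surviving index produces a ladder. ∎

We can now characterize ladder-free families in terms of domination.

**Theorem 1.** *For any family $\mathcal L$ of copolyhedral sets in $\mathbb R^n$, the following are equivalent.*

(a) *$\mathcal L$ is ladder-free.*

(b) *For all $t\ge1$ and $d\ge0$, if a family $\mathcal P$ of rational polytopes in $\mathbb R^{n+d}$ is fairly well-ordered by inclusion, then so is*
$$\{\operatorname{conv}(P\setminus(T\times\mathbb R^d)):P\in\mathcal P,\ T\in\mathcal L^t\}.$$

(c) *Statement (b) holds for $t=d=1$.*

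*Proof.* Assume (a), and consider a sequence $Q_i=\operatorname{conv}(P_i\setminus(T_i\times\mathbb R^d))$. After passing to a subsequence, $P_1\subseteq P_2\subseteq\cdots$. Each $Q_i$ is the convex hull of a finite rational set $X_i\subseteq P_i\setminus(T_i\times\mathbb R^d)$. Lemmas 2 and 4, applied to the projections of the $X_i$, give $i<j$ such that $X_i$ misses $T_j\times\mathbb R^d$. As $X_i\subseteq P_j$, we get $Q_i\subseteq Q_j$. This proves (b), which includes (c).

Suppose now that $(x_i,L_i)$ is a ladder. The $x_i$ are distinct. Put $p_i=(x_i,\|x_i\|^2)$ and $P_j=\operatorname{conv}\{p_1,\dots,p_j\}$. This ascending chain of polytopes is fairly well-ordered. Let $Q_j=\operatorname{conv}(P_j\setminus(L_j\times\mathbb R))$.

We have $p_i\in Q_i$. For $j>i$, the point $p_i$ is a vertex of $P_j$ lying in $L_j\times\mathbb R$, so $p_i\notin Q_j$. Thus (c) fails. ∎

**Corollary 5.** *If $\mathcal L$ is a ladder-free family of rational cylinders, then $\mathcal L^t$ is finitely dominated and hereditarily polyhedral for every $t$.*

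*Proof.* Given a rational polyhedron $P$ and $T_1,T_2,\dots\in\mathcal L^t$, choose rational sets $X_i$ as in (2). Lemmas 2 and 4 give $i<j$ with $X_i\subseteq P\setminus T_j$. By (1), $T_i$ dominates $T_j$ on $P$. Every closure is therefore an intersection of finitely many polyhedra. ∎

The case $\mathcal L=\mathcal M_l$ is [12, Theorem 2]. The next lemma gives families to which that theorem does not apply.

**Lemma 6.** *Let $Z\subseteq\mathbb R^2$ be a lattice polygon of positive area, and let $\mathcal K$ be a family of bounded open convex lattice-free sets containing $Z\setminus\mathbb Z^2$. Suppose that, for every $\varepsilon>0$, only finitely many members have area at least $\operatorname{area}(Z)+\varepsilon$. Then $\mathcal K$ is ladder-free and its members lie in one bounded set.*

*Proof.* The members have uniformly bounded area and contain the interior of $Z$, so they lie in one bounded set. A point $x\notin Z$ lies in only finitely many members, since $\operatorname{conv}(Z\cup\{x\})$ has larger area than $Z$. The first point of a ladder would thus belong to $Z\setminus\mathbb Z^2$, and hence to every member. This is impossible. ∎

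**Example 1.** For an integer $k\ge1$ let
$$K_k=\{x\in\mathbb R^2:\ 0<kx_1+x_2<k+1,\ \ -1<kx_2-x_1<k\}.$$
Each integer point satisfies $x_i\le0$ or $x_i\ge1$ for $i=1,2$, and each of the four cases violates one of the inequalities. So $K_k$ is lattice-free. Each edge has a vertex of $Z=[0,1]^2$ in its relative interior, so $K_k$ is maximal. Its max-facet-width is $k+1$, while its area $(k+1)^2/(k^2+1)$ tends to 1.

Let $\mathcal L$ consist of all sets equivalent to some $K_k\times\mathbb R^{n-2}$. By Lemmas 6 and 3 and Corollary 5, every $\mathcal L^t$ is finitely dominated and hereditarily polyhedral, although $\mathcal L$ has unbounded max-facet-width. That maximal lattice-free polygons can converge to the unit square was observed by Averkov and Basu [4].

## 3 Closures obtained from a fixed disjunction

Let $T\subseteq\mathbb R^m$ be a nonempty lattice-free copolyhedral set. Its complement is a finite rational disjunction that is valid for $\mathbb Z^m$. Define
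$$\mathcal T_n(T)=\{A^{-1}(T):\ A:\mathbb R^n\to\mathbb R^m\text{ is an integral affine map}\}.$$
For example, $T=\bigcup_{i=1}^m\{y:0<y_i<1\}$ gives the $m$-branch split sets, together with the empty set. We first isolate the obstruction to polyhedrality that we use here and in Section 4.

**Lemma 7.** *Let $0<\lambda_1<\lambda_2<\cdots$ converge to $\lambda\le1$, and let $0<\mu_k\le1/k$. Let $C_k\subseteq\mathbb R^2$ be convex sets containing $(\lambda_k,0)$, $(1,0)$, $(0,1)$ and $(0,\mu_k)$. If $C=\bigcap_kC_k$ contains no point $(a,0)$ with $0\le a<\lambda$, then $C$ is not a polyhedron.*

*Proof.* The set $C_k$ contains all $(a,b)\ge0$ with $a+b\le1$ and $a/\lambda_k+b/\mu_k\ge1$. In particular, $(\lambda,0)\in C$. For $j\ge1/\lambda_1$ consider the point
$$(a,b)=\Big(\lambda_j,\ \frac{\lambda-\lambda_j}{j\lambda_1}\Big).$$
It satisfies $a+b\le\lambda\le1$. For $k\le j$ we have $a/\lambda_k\ge1$. For $k>j$ we have
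$$\frac b{\mu_k}\ge\frac{\lambda-\lambda_j}{\lambda_1}\ge1-\frac a{\lambda_k}.$$
The point therefore lies in $C$, and $(-1,1/(j\lambda_1))$ is a feasible direction of $C$ at $(\lambda,0)$.

The cone of feasible directions of a polyhedron is closed. If $C$ were a polyhedron, then $(-1,0)$ would be feasible too, contrary to the hypothesis. ∎

**Theorem 2.** *Let $T\subseteq\mathbb R^m$ be a nonempty lattice-free copolyhedral set and let $n\ge3$. The following are equivalent.*

(a) *$\mathcal T_n(T)$ is hereditarily polyhedral.*

(b) *$\mathcal T_n(T)$ is finitely dominated.*

(c) *Whenever $T$ contains a half-line, it contains the whole line.*

(d) *$T\in\mathcal M_l^t$ for some $t$ and $l$.*

*If these conditions fail, then a rational polytope with five vertices has a nonpolyhedral closure with respect to a subfamily of $\mathcal T_n(T)$.*

*Proof.* Assume (d). A half-line in $T$ has an unbounded part in one of the cylinders forming $T$, and that cylinder contains the whole line. This gives (c).

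The preimage of a lattice-free member of $\mathcal M_l$ under an integral affine map is empty or belongs to $\mathcal M_l$. Hence $\mathcal T_n(T)\subseteq\mathcal M_l^t\cup\{\emptyset\}$, and Corollary 5 gives (a) and (b).

Now assume that (d) fails. By distributivity, $T$ is a finite union of nonempty sets $G=\{y:By<b\}$ with rational data. For each $G$, choose an integer vector $w$ in the relative interior of the cone $R=\{y:By\le0\}$.

For any $u\in\operatorname{span}(R)$, we have $u+sw\in R$ when $s$ is large. Hence $G+\mathbb Rw=G+\operatorname{span}(R)$, which is the interior of a rational polyhedron with recession cone $\operatorname{span}(R)$. If all the sets $G+\mathbb Rw$ were contained in $T$, their union would be $T$ and (d) would hold.

So some open set $G+\mathbb Rw$ meets the complement of $T$. This complement is a union of rational polyhedra, so the intersection contains a rational point $y$. As $G$ is open and $G+R=G$, there are $\eta>0$ and $s_0$ such that
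$$y+e+sw\in T\qquad\text{whenever }\|e\|\le\eta\text{ and }s\ge s_0.\tag{3}$$
Since $y\notin T$, condition (c) fails.

It remains to construct the polytope. We take $n=3$, since further coordinates can be set to zero. Choose integers $q\ge2$ and $p\ge1$ such that $qy$ is integral and $q\|y\|\le p\eta$. Define
$$P=\operatorname{conv}\{(0,1/q,0),\ (1,0,0),\ (1,1,0),\ (0,0,1),\ (0,1,1)\}$$
and, for $k\ge1$,
$$h_k(x)=k-p(k+1)x_1-k^2x_3,\qquad A_k(x)=x_2\,qy+h_k(x)\,w,\qquad T_k=A_k^{-1}(T).$$
Let $C_k$ be the intersection of $\operatorname{conv}(P\setminus T_k)$ with the plane $x_2=1/q$, in the coordinates $(x_1,x_3)$. We check the hypotheses of Lemma 7 with
$$\lambda_k=\frac k{p(k+1)},\qquad\lambda=\frac1p,\qquad\mu_k=\frac1k.$$

The points $(1,0)$ and $(0,1)$ lie in $C_k$, because they are convex combinations of integer points of $P$. At $(\lambda_k,0)$ and $(0,\mu_k)$ the function $h_k$ vanishes, so $A_k$ takes the value $y\notin T$. These points also lie in $C_k$.

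Fix $0\le a<1/p$. On the face of $P$ where $x_3=0$ we have $|x_2-1/q|\le x_1$. Every point of this face with $x_1\le a$ therefore satisfies
$$A_k(x)=y+e+h_k(x)w,\qquad\|e\|\le\eta,\qquad h_k(x)\ge k-p(k+1)a.$$
The last bound tends to infinity with $k$. By (3), all these points lie in $T_k$ for large $k$, and then $(a,0)\notin C_k$.

Lemma 7 shows that a planar section of $\operatorname{Cl}(P,\{T_k:k\ge1\})$ is not a polyhedron, so (a) fails. As every $\operatorname{conv}(P\setminus T_k)$ is a polytope, (b) fails as well. ∎

**Example 2.** The crooked cross disjunction of Dash, Dey and Günlük [9] has the four terms
$$\{y_1\le0,\ y_2-y_1\le0\},\quad\{y_1\le0,\ y_2-y_1\ge1\},\quad\{y_1\ge1,\ y_2\le0\},\quad\{y_1\ge1,\ y_2\ge1\}.$$
On the line $y_2=1/2$ it excludes exactly the half-line $y_1>-1/2$. So for $n\ge3$, some family of crooked cross disjunctions has a nonpolyhedral closure on a rational polytope. No family of cross disjunctions does [11].

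## 4 Invariant families of convex sets

We now allow the shape of the sets to vary. Throughout this section $n\ge2$.

### 4.1 A criterion on rational rays

For an open convex set $L$, a point $f$ and a vector $r\ne0$, define the *exit time*
$$\lambda(L,f,r)=\inf\{s\ge0:f+sr\notin L\}\in[0,\infty].$$
A family satisfies the *ray condition* if there are no rational $f,r$ and members $L_1,L_2,\dots$ for which $\lambda(L_k,f,r)$ is strictly increasing.

A ladder-free family of open convex sets satisfies the ray condition. Indeed, given positive exit times $\lambda_1<\lambda_2<\cdots$, choose rational numbers $s_k\in(\lambda_k,\lambda_{k+1})$. Then $(f+s_kr,L_k)$ is a ladder.

The next lemma is the edge argument of [1, 2, 3], stated for arbitrary cylinders.

**Lemma 8.** *Let $P$ be a pointed polyhedron of positive dimension. For each edge $e$ and each endpoint $v$ of $e$, fix a vector $r_{ve}$ pointing from $v$ along $e$. Let $L$ and $L'$ be cylinders. Then $\operatorname{conv}(P\setminus L)$ is a polyhedron. If $\lambda(L',v,r_{ve})\ge\lambda(L,v,r_{ve})$ for all $v$ and $e$, then $L'$ dominates $L$ on $P$.*

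*Proof.* Let $X$ consist of those points $v+\lambda(L,v,r_{ve})r_{ve}$ that have finite exit time and lie on $e$. By (1), the polyhedron $Q=\operatorname{conv}(X)+\operatorname{rec}(P)$ is contained in $\operatorname{conv}(P\setminus L)$. We show that $P\setminus L'\subseteq Q$. This proves both claims, since $L'=L$ is allowed.

A point $x\in P\setminus L'$ lies in a closed half-space $H$ disjoint from $L'$. It suffices to show that each vertex $y$ of $P\cap H$ belongs to $Q$. Such a vertex lies on an edge $e$ of $P$. Since $y\notin L'$, the hypothesis implies that the segment $[v,y]$ meets $X$ for each endpoint $v$ of $e$. Thus $y\in\operatorname{conv}(X)$ if $e$ is bounded, and $y\in X+\operatorname{rec}(P)$ otherwise. ∎

**Theorem 3.** *For an invariant family $\mathcal L$ of cylinders in $\mathbb R^n$, $n\ge2$, the following are equivalent.*

(a) *$\mathcal L$ is hereditarily polyhedral.*

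(b) *$\mathcal L$ is finitely dominated.*

(c) *$\mathcal L$ satisfies the ray condition.*

*If these conditions fail, then a rational translated cone with two extreme rays has a nonpolyhedral closure with respect to a subfamily of $\mathcal L$.*

*Proof.* Write a nonempty rational polyhedron as $P=Q+W$, where $W$ is its lineality space and $Q$ is rational and pointed. If $W\subseteq\operatorname{rec}(L)$, then $\operatorname{conv}(P\setminus L)=\operatorname{conv}(Q\setminus L)+W$. Otherwise, all lines in some direction of $W$ meet $L$ in bounded sets, and $\operatorname{conv}(P\setminus L)=P$. So, for the implications (c)⇒(b)⇒(a), we may assume that $P$ is pointed. The case of a single point is trivial.

Under (c), any sequence in $\mathcal L$ has a subsequence along which the finitely many exit times in Lemma 8 are all nonincreasing. Its first term dominates its second, which proves (b). Lemma 8 also shows that (b) implies (a).

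Suppose (c) fails, so that $\lambda_k=\lambda(L_k,f,r)$ is strictly increasing. These numbers are finite. We may assume that they are positive and, after rescaling $r$, that they tend either to infinity or to a limit $\lambda\le1$.

Choose a rational vector $r'$ that is linearly independent of $r$. Choose a rational affine function $h$ that vanishes on $f+\mathbb Rr$ and has $\gamma=h(f+r')>0$. Scale $h$ so that $x\mapsto h(x)r$ is an integral map. For each integer $N$, the map
$$\sigma_N(x)=x+Nh(x)r$$
has the inverse $\sigma_{-N}$. It is therefore unimodular, and it fixes $f+\mathbb Rr$ pointwise.

As $f\in L_k$, the point $f+(\lambda_k+1)r$ lies outside the closure of $L_k$. For $\mu=(\lambda_k+1)/(N\gamma)$ we have
$$\sigma_N(f+\mu r')=f+(\lambda_k+1)r+\mu r',$$
which is outside $L_k$ for large $N$. So, for a suitable $N$ depending on $k$, the set $L_k'=\sigma_N^{-1}(L_k)\in\mathcal L$ satisfies
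$$\lambda(L'_k,f,r)=\lambda_k,\qquad0<\mu_k:=\lambda(L'_k,f,r')\le1/k.$$
Let $P=\{f+ar+br':a,b\ge0\}$. In the coordinates $(a,b)$,
$$\operatorname{conv}(P\setminus L'_k)=\{(a,b)\ge0:\ a/\lambda_k+b/\mu_k\ge1\}.$$

If $\lambda_k\to\lambda\le1$, the intersection of these sets is not a polyhedron by Lemma 7. If $\lambda_k\to\infty$, the intersection contains every point $(\lambda_j,1/j)$ but no point with $b=0$. The infimum of $b$ is then not attained, so again the intersection is not a polyhedron. ∎

Theorem 3 does not require the cylinders to be rational or polyhedral. By Lemma 3, its conditions hold for the sets equivalent to $K\times\mathbb R^{n-m}$, where $K\subseteq\mathbb R^m$ is any fixed nonempty bounded open convex set. For instance, $K$ may be the open ball circumscribed about the unit cube, as in Balas's intersection cuts [5].

### 4.2 Irrational maximal lattice-free sets

By a *maximal lattice-free set* we mean an inclusion-maximal nonempty open convex lattice-free set. By Lovász's theorem [15], such a set is equivalent to $\operatorname{int}(K)\times\mathbb R^{n-m}$. Here $K\subseteq\mathbb R^m$ is a polytope whose interior is maximal lattice-free. It has at most $2^m$ facets, each with an integer point in its relative interior. We call $K$ a *base* of the set.

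We have just seen that irrational data are harmless for a single branch. With two branches this is no longer so.

**Lemma 9.** *If an invariant family $\mathcal L$ contains a maximal lattice-free set $L$ that is not rational, then $\mathcal L^2$ is not hereditarily polyhedral.*

*Proof.* We may take $L=\operatorname{int}(K)\times\mathbb R^{n-m}$. Every facet contains an integer point, so some facet normal $a$ has two nonzero entries with irrational ratio. After permuting the first $m$ coordinates and translating, $a_1/a_2$ is irrational and the origin lies in the relative interior of this facet.

Identify $\mathbb R^2$ with the plane of the first two coordinates. The set $B=L\cap\mathbb R^2$ is bounded, and near the origin it coincides with an open half-plane. Let $P\subseteq\mathbb R^2$ be a small rational square centered at the origin. Then $R=P\setminus L$ is a convex polygon with an edge of irrational slope through the origin. Let $v$ be an endpoint of that edge, and let $[v,v']$ be the other edge of $R$ at $v$.

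We use the classical fact that the orbit of $v$ under $SL_2(\mathbb Z)$ is dense in $\mathbb R^2$. To recall why, the Euclidean algorithm gives orbit points $(\alpha,\beta)$ with $\beta\ne0$ arbitrarily small. Adding multiples of $\beta$ to $\alpha$ shows that the closure of the orbit contains the first axis. It then contains every rational line through the origin, and hence the whole plane.

Fix $w\in\mathbb Z^2$ outside the closure of $B$. For $U\in SL_2(\mathbb Z)$, extend $x\mapsto Ux+w$ to $\mathbb R^n$ by the identity on the other coordinates. Let $L_U\in\mathcal L$ be the preimage of $L$ under this map.

The function $\theta(p)=\lambda(B,p,w-p)$ is continuous on $B$ and takes values in $(0,1)$. It is not constant, since it decreases as $p$ moves toward $w$. Moreover,
$$\lambda(L_U,v,-v)=\theta(Uv+w)\qquad\text{if }Uv+w\in B.$$
By density, there are matrices $U_k$ with $U_kv+w\in B$ for which these exit times $\lambda_k$ are strictly increasing.

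The $U_k$ are distinct integer matrices and the vectors $U_kv$ are bounded. Since $v$ and $v'-v$ are linearly independent, $\|U_k(v'-v)\|\to\infty$. As $B$ is bounded, the positive numbers $\mu_k=\lambda(L_{U_k},v,v'-v)$ tend to zero. Pass to a subsequence with $\mu_k\le1/k$.

Use affine coordinates in which $v$, the origin and $v'$ are $(0,0)$, $(1,0)$ and $(0,1)$. The set
$$C_k=\operatorname{conv}(P\setminus(L\cup L_{U_k}))=\operatorname{conv}(R\setminus L_{U_k})$$
contains the four points required in Lemma 7. The first axis supports $R$ along an edge that starts at $v$, so $C_k$ contains no point $(s,0)$ with $s<\lambda_k$. By Lemma 7, $\bigcap_kC_k$ is not a polyhedron. ∎

### 4.3 Limits of maximal lattice-free sets

The *lattice width* of a convex body $K\subseteq\mathbb R^m$ is the minimum of $\max_{x,y\in K}u^T(x-y)$ over $u\in\mathbb Z^m\setminus\{0\}$. The flatness theorem gives a constant $\omega(m)$ such that every convex body of lattice width greater than $\omega(m)$ has an interior integer point (see [6]). Convergence of compact sets refers to the Hausdorff metric.

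**Lemma 10.** *Let $\mathcal L$ be an invariant family of maximal lattice-free sets that satisfies the ray condition. Let $K_1,K_2,\dots\subseteq\mathbb R^m$ be pairwise inequivalent bases of members of $\mathcal L$, each of lattice width at least $\delta>0$. Mark one integer point in the relative interior of every facet. After passing to a subsequence and applying a unimodular map to each $K_k$, the following hold.*

(i) *$K_k$ converges to a convex body $K$. Its facets $F_1^k,\dots,F_p^k$ converge to sets $F_1,\dots,F_p$. Their marked points $z_1,\dots,z_p$ do not depend on $k$, and their outer unit normals $a_i^k$ converge to vectors $a_i$.*

(ii) *Each index $i$ is either* fixed*, meaning that $a_i^k=a_i$ for all $k$, or* moving*, meaning that $(a_i^k-a_i)/\|a_i^k-a_i\|$ converges to a unit vector $d_i$ orthogonal to $a_i$.*

(iii) *Some moving index $i$ has $\dim F_i=m-1$.*

(iv) *If $i$ is moving and $\dim F_i=m-1$, then $d_i^T(x-z_i)\le0$ for all $x\in F_i$.*

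*Proof.* There is only one equivalence class of bases for $m=1$, so $m\ge2$. Choose an integer $q$ with $q\delta/2>\omega(m)$ and put $\Lambda=q^{-1}\mathbb Z^m$. Every translate of $K_k/2$ has a point of $\Lambda$ in its interior.

We first show that the volumes of the $K_k$ are bounded. Let $s_k=\operatorname{vol}(K_k)^{1/m}$. By the Brunn–Minkowski inequality, $(K_k-K_k)/s_k$ has volume at least $2^m$. By Minkowski's theorem, $K_k$ therefore contains a segment $[u,u+s_kr]$ with $r$ a primitive integer vector.

Take $f\in\Lambda$ in the interior of $(K_k+u)/2$. Then $f+sr\in\operatorname{int}(K_k)$ for $0\le s\le s_k/2$. After a unimodular map, $r$ is the first unit vector and $f\in[0,1)^m$. Only finitely many such $f$ exist. If the $s_k$ were unbounded, one rational ray would have finite but unbounded exit times, contrary to the ray condition.

Next, $K_k\cap\Lambda$ is not contained in any hyperplane $H$. Indeed, shrink $K_k$ by the factor $1/2$ toward a point of $K_k$ farthest from $H$. The interior of the resulting body misses $H$ and contains a point of $\Lambda$.

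Hence $K_k$ contains an $m$-dimensional simplex with vertices in $\Lambda$. These simplices have bounded volume, so by the Hermite normal form they fall into finitely many equivalence classes. We may thus assume that all $K_k$ contain the same simplex $S$. Since their volumes are bounded, they lie in one bounded set. There are now finitely many choices for the marked points, and Blaschke's selection theorem and compactness give (i) and (ii).

For (iii), let $I=\{i:\dim F_i=m-1\}$. The closed sets $F_i$ cover the boundary of $K$, and those with $i\notin I$ are nowhere dense in it. So the sets with $i\in I$ already cover the boundary, and
$$K=\{x:a_i^T(x-z_i)\le0\text{ for all }i\in I\}.$$
If all $i\in I$ were fixed, then $K_k\subseteq K$. An interior point of $K$ is interior to $K_k$ for large $k$, so $\operatorname{int}(K)$ is lattice-free. Maximality would give $K_k=K$ for all $k$, a contradiction.

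Suppose (iv) fails for $i$. Then $d_i^T(x-z_i)>0$ on a nonempty subset of $F_i$ that is open in its hyperplane. Choose a rational $f\in\operatorname{int}(S)$ and a rational $r$ such that the ray from $f$ meets this subset, say at $x=f+\lambda r$. For large $k$,
$$(a_i^k)^T(x-z_i)=(a_i^k-a_i)^T(x-z_i)>0.$$
The exit time of $\operatorname{int}(K_k)$ on this ray is therefore less than $\lambda$. It converges to $\lambda$, because $[f,x)\subseteq\operatorname{int}(K)$. A subsequence of these exit times is strictly increasing, contrary to the ray condition. ∎

### 4.4 Main results

We call a maximal lattice-free set *$\delta$-regular* if it has a base of lattice width at least $\delta$ in which every facet $F$ contains an integer point $z$ with
$$z+\delta(F-F)\subseteq F.\tag{4}$$
Every maximal lattice-free set is $\delta$-regular for some $\delta>0$. The next theorem assumes that one $\delta$ serves the whole family.

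**Theorem 4.** *Let $n\ge2$ and $\delta>0$, and let $\mathcal L$ be an invariant family of $\delta$-regular maximal lattice-free sets in $\mathbb R^n$.*

(a) *$\mathcal L$ is hereditarily polyhedral if and only if it has finitely many equivalence classes.*

(b) *For each $t\ge2$, the family $\mathcal L^t$ is hereditarily polyhedral if and only if $\mathcal L\subseteq\mathcal M_l$ for some $l$. If all members of $\mathcal L$ are rational, this also holds for $t=1$.*

*In each case hereditary polyhedrality is equivalent to finite domination.*

*Proof.* If $\mathcal L$ has finitely many classes, it is ladder-free by Lemma 3. It then satisfies the ray condition, and Theorem 3 applies.

Conversely, suppose $\mathcal L$ is hereditarily polyhedral and has infinitely many classes. By Theorem 3 it satisfies the ray condition. Apply Lemma 10 to inequivalent bases of one dimension $m$, marking the points given by (4).

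Take $i$ as in Lemma 10(iii). Condition (4) passes to the limit, so $z_i$ lies in the relative interior of $F_i$. Then $z_i+\varepsilon d_i\in F_i$ for small $\varepsilon>0$, which contradicts Lemma 10(iv). This proves (a).

In (b), sufficiency and finite domination follow from Corollary 5. Suppose $\mathcal L^t$ is hereditarily polyhedral. As $\mathcal L\subseteq\mathcal L^t$, part (a) gives finitely many classes. For $t\ge2$ we have $\mathcal L^2\subseteq\mathcal L^t$, so all members are rational by Lemma 9. Finitely many classes of rational cylinders lie in one $\mathcal M_l$.

Finally, finite domination implies hereditary polyhedrality by (2). ∎

Applying (a) to the $1/k$-regular members for each $k$ shows that every hereditarily polyhedral invariant family of maximal lattice-free sets is countable.

Example 1 shows that regularity cannot be dropped from Theorem 4. In the plane we can describe all the exceptions. There the maximal lattice-free sets are split sets, triangles and quadrilaterals.

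**Theorem 5.** *Let $\mathcal L$ be any invariant family of maximal lattice-free sets in $\mathbb R^2$, and consider the following condition.*

(A) *For every $\varepsilon>0$, up to equivalence, $\mathcal L$ contains only finitely many triangles of area at least $\frac12+\varepsilon$ and finitely many quadrilaterals of area at least $1+\varepsilon$.*

*Then $\mathcal L$ is hereditarily polyhedral if and only if (A) holds. For each $t\ge2$, the family $\mathcal L^t$ is hereditarily polyhedral if and only if (A) holds and all members of $\mathcal L$ are rational. In each case hereditary polyhedrality is equivalent to finite domination.*

*Proof.* Consider a bounded member with $p\in\{3,4\}$ edges. Mark an integer point $z_i$ in the relative interior of each edge, and let $Z=\operatorname{conv}\{z_1,\dots,z_p\}$. The $z_i$ are the vertices of $Z$, and all other points of $Z$ belong to the open member. So $Z$ has no further integer points. It is therefore equivalent to the standard triangle, of area $1/2$, or to the unit square. In particular, the member has lattice width at least 1.

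Suppose (A) holds. Choose one representative of each bounded class so that $Z$ is the standard triangle or the unit square. Lemma 6 applies to each of these two groups. By Lemma 3, which also covers the split sets, $\mathcal L$ is ladder-free. Sufficiency and finite domination now follow from Theorem 3 for $t=1$, and from Corollary 5 for $t\ge2$.

Suppose next that $\mathcal L$ is hereditarily polyhedral and (A) fails for some $\varepsilon$. Apply Lemma 10 to an infinite sequence of inequivalent polygons with $p$ edges that violate (A). The limit satisfies
$$\operatorname{area}(K)\ge\operatorname{area}(Z)+\varepsilon.\tag{5}$$
Number the edges cyclically. Let $v_j$ be the limit of the vertex shared by edges $j$ and $j+1$, passing to a subsequence if necessary. Then $F_j=[v_{j-1},v_j]$ lies on the line $H_j=\{x:a_j^T(x-z_j)=0\}$.

By Lemma 10(iii) and (iv), some $z_i$ is an endpoint of $F_i$. Reversing the orientation if necessary, we may assume $v_i=z_i$. We claim that
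$$v_{j-1}=z_{j-1}\quad\Longrightarrow\quad v_j=z_j.$$

Indeed, the premise gives $z_{j-1}\in H_j$, whereas $(a_j^k)^T(z_{j-1}-z_j)<0$ for all $k$. Thus $j$ is moving and $d_j^T(z_j-z_{j-1})\ge0$. Both vectors are nonzero and parallel to $H_j$, so this inequality is strict.

The line $H_j$ supports $Z$ along the edge $[z_{j-1},z_j]$, with outer normal $a_j$. The polygons $Z$ and $K_k$ are traversed in the same orientation, so $v_j-z_j$ is a nonnegative multiple of $z_j-z_{j-1}$. If $v_j\ne z_j$, then $\dim F_j=1$ and $d_j^T(v_j-z_j)>0$, contradicting Lemma 10(iv). This proves the claim.

Going around the polygon gives $v_j=z_j$ for all $j$. Hence $K=Z$,ite which contradicts (5). So (A) is necessary for $t=1$, and therefore for every $t$.

Rationality is necessary for $t\ge2$ by Lemma 9. Finite domination implies hereditary polyhedrality by (2). ∎

For example, the triangles with vertices $(0,0)$, $(b,0)$ and $(0,b/(b-1))$, for integers $b\ge2$, are maximal lattice-free and have unbounded area. By Theorems 5 and 3, some family of unimodular images of them has a nonpolyhedral closure on a rational cone with two extreme rays. Such a cone is the two-row relaxation with two nonbasic variables. The triangle closure theorem of [7] therefore does not extend to arbitrary families of triangles.

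## 5 Concluding remarks

### 5.1 Mixed-integer sets

For the mixed-integer lattice $\mathbb Z^n\times\mathbb R^d$, one uses the sets $T\times\mathbb R^d$. By projection, ladder-freeness and the ray condition pass to these sets. Neither Corollary 5 nor the implications (c)⇒(b)⇒(a) of Theorem 3 use invariance. Our counterexamples embed as $P\times\{0\}$. Theorems 2–5 therefore remain valid with any number of continuous variables.

The counterexamples can also be made full-dimensional, by taking any full-dimensional rational polyhedron that has the given one as a face.

### 5.2 Scope of the characterizations

Both parts of the regularity assumption in Theorem 4 are needed. The sets in Example 1 have lattice width at least 1, so a bound on lattice width alone is not enough. To see that (4) alone is not enough, put $\tau=k+1/k$ and consider the tetrahedra
$$\{x\in\mathbb R^3:\ |x_1+x_2-1|<1+\tau x_3,\ \ |x_1-x_2|<1-\tau x_3\},\qquad k=1,2,\dots$$
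Maximal lattice-free sets that flatten in this way are discussed in [4].

These tetrahedra lie in the slab $|x_3|<1/\tau$, and they all meet the plane $x_3=0$ in the square $K_1$ of Example 1. They are therefore maximal lattice-free. They differ by linear maps that fix this plane, so they satisfy (4) with one $\delta$. Their max-facet-widths are $4k$.

A point that lies in infinitely many of them has $x_3=0$, and so lies in all of them. Hence they are ladder-free, and they lie in one bounded set. By Lemma 3, Corollary 5 applies to the invariant family that they generate.

For invariant families of maximal lattice-free sets that are not uniformly regular, with $n\ge3$ and $t\ge2$, we do not have a complete criterion for hereditary polyhedrality. Rationality and the ray condition are necessary, while rationality and ladder-freeness are sufficient. Finally, our necessary conditions concern arbitrary subfamilies. As [7] illustrates, the closure with respect to a complete family can be polyhedral even when they fail.
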